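# An Asymptotic Multiplier Rule without Constraint Qualifications for Lipschitz Multiobjective Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplier rules for bilevel problems usually require a constraint qualification and some stability of the lower level. We show that neither is needed if the multipliers may be computed along a sequence. For an optimistic multiobjective bilevel problem with locally Lipschitz data in finite dimensions, every local weak efficient solution satisfies an asymptotic Karush–Kuhn–Tucker rule. The rule is written in limiting subgradients of the data, and the multiplier of the objective is nonzero. The lower level may be nonconvex, unbounded and irregular, and its value function may be discontinuous. Our approach is to exhaust the feasible set, which need not be closed, by closed feasible sets of single level problems. If the constraints and the lower level objective are piecewise affine, the rule holds without passing to a limit. If they are semialgebraic, its cone of multipliers equals the normal cone on a dense, relatively open subset of the feasible set.

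**Keywords** Multiobjective optimization · Bilevel programming · Local weak efficient solution · Sequential optimality conditions · Limiting subdifferential

## 1 Introduction

In a bilevel problem, a leader optimizes subject to the requirement that a follower responds optimally. The model goes back to von Stackelberg [2]; see Dempe [3] for a systematic account. Necessary conditions are delicate. Mirrlees [4] showed that a nonconvex follower cannot be replaced by his first-order conditions, while the constraint expressing global optimality violates the usual constraint qualifications.

Ye and Zhu [5] obtained a multiplier rule under partial calmness. Dempe, Dutta and Mordukhovich [6] refined it with limiting subgradients, under assumptions that make the lower level value function Lipschitz. Ye and Zhu [7] combined the value function with the follower's first-order conditions, and Ye [8] extended this to several objectives. Ke, Yao, Ye and Zhang [9] proved that partial calmness of a combined program is generic when the leader has one variable. Directional qualification conditions are used in [10, 11]. Ye [12] studied qualifications of Abadie type without the lower level Mangasarian–Fromovitz condition.

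Our starting point is the main theorem of Gadhi and Dempe [1, Theorem 3.1], a multiplier rule for multiobjective problems with Lipschitz data. It assumes uniformly bounded lower level feasible sets and the Abadie condition for a max–min reformulation. It also relies on that reformulation being exact, which can fail (Example 3.1(a)).

In single level optimization, sequential conditions avoid constraint qualifications; see Andreani, Martínez and Svaiter [13], Mehlitz [14], and Kruger and Mehlitz [15]. These results concern closed feasible sets. The feasible set of a bilevel problem with an irregular lower level need not be closed, so limits of penalized solutions need not be feasible. In the bilevel setting, Bai, Zeng and Zhang [16] study approximately stationary sequences for smooth convex lower levels under the Mangasarian–Fromovitz condition. Yang, Jiang and Yue [17] study limits of penalty directions for smooth definable data and a fixed lower level feasible set.

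We prove a multiplier rule whose only assumption is that the data are locally Lipschitz (Theorem 3.1). It needs neither the Abadie condition, nor boundedness, nor exactness of the reformulation in [1]. We know of no earlier rule in terms of subgradients of the data, with a nonzero objective multiplier, in this generality. The price is that the closure in [1] becomes a limit in which the base points also move. Examples show that this limit cannot be omitted. We then derive rules without any limit or closure in three cases, one of which is that of arbitrary piecewise affine constraints and lower level objective (Theorem 3.2). When these functions are semialgebraic, we show that on a dense, relatively open set of feasible points no smaller cone gives a valid rule (Theorem 3.3).

Section 2 collects the tools, Sect. 3 contains the optimality conditions and their proofs, and Sect. 4 concludes.

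## 2 Preliminaries

Norms are Euclidean, $a^+:=\max\{a,0\}$, and $\Lambda:=\{\lambda\in\mathbb R^n_+:\sum_i\lambda_i=1\}$. We write $N_A$ for the limiting normal cone to $A$ and $\partial h$ for the limiting (Mordukhovich) subdifferential of $h$; see [18].

If $h$ is locally Lipschitz, then $\partial h$ is nonempty valued, locally bounded and has closed graph, and $0\in\partial h(u)$ at a local minimizer $u$. The set $\operatorname{conv}\partial h(u)$ is Clarke's subdifferential, so $\partial(-h)(u)\subset-\operatorname{conv}\partial h(u)$. Moreover, $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$, and $\partial(ah)=a\,\partial h$ if $a\ge0$ or $h$ is $C^1$.

**Proposition 2.1** [18, Theorem 10.49] *If $H:\mathbb R^d\to\mathbb R^m$ and $\theta:\mathbb R^m\to\mathbb R$ are locally Lipschitz, then*
$$\partial(\theta\circ H)(u)\subset\bigcup_{a\in\partial\theta(H(u))}\partial\langle a,H\rangle(u).$$

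**Proposition 2.2** [18, Theorem 10.13] *Let $\ell(b,z)$ be locally Lipschitz, let $B$ be a closed ball, and consider the locally Lipschitz function $L(b):=\min_{z\in B}\ell(b,z)$. Suppose that all minimizers at $b$ are interior to $B$. Then each $b^*\in\partial L(b)$ satisfies $(b^*,0)\in\partial\ell(b,z)$ for some minimizer $z$.*

The remaining facts are needed only for Theorem 3.3 and its two lemmas. There we also use the Tarski–Seidenberg theorem, semialgebraic choice, the monotonicity theorem and $C^1$ cell decomposition [19]. Let $I$ be an open interval.

**Proposition 2.3** [20], [21, Theorem 5.8] *Let $h:\mathbb R^d\to\mathbb R$ be locally Lipschitz and semialgebraic, and let $c:I\to\mathbb R^d$ be semialgebraic. For all but finitely many $t$, the derivatives below exist and*
$$(h\circ c)'(t)=\langle a,c'(t)\rangle\quad\forall a\in\partial h(c(t)).$$

The cited chain rule holds almost everywhere, and a semialgebraic null subset of $I$ is finite.

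**Proposition 2.4** [22] *Let $h:I\times(0,1)\to\mathbb R$ be semialgebraic. There is a finite set $A\subset\mathbb Q$ such that, for each $t\in I$, either $h(t,\varepsilon)=0$ for all small $\varepsilon$, or $\varepsilon^{-a}h(t,\varepsilon)$ has a finite nonzero limit as $\varepsilon\downarrow0$ for some $a\in A$.*

## 3 Necessary Optimality Conditions

We study the problem
$$(P)\qquad \mathbb R^n_+\text{-}\min_{x,y}\ F(x,y)\quad\text{subject to}\quad G_j(x,y)\le0\ \ (j=1,\dots,p),\quad y\in S(x),$$
where $F=(F_1,\dots,F_n)$ and $S(x)$ is the set of global solutions of
$$(P_x)\qquad \min_y\ f(x,y)\quad\text{subject to}\quad g_s(x,y)\le0\ \ (s=1,\dots,q).$$
All functions are locally Lipschitz on $\mathbb R^{n_1}\times\mathbb R^{n_2}$. This is the only standing assumption.

Write $u=(x,y)$. Let $Y(x)$ be the feasible set of $(P_x)$ and $V(x)\in[-\infty,+\infty]$ its optimal value. The feasible set of $(P)$ is
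$$M:=\{u: G(u)\le0,\ g(u)\le0,\ f(u)\le V(x)\}.$$
Given $\bar u$, put
$$\varphi(u):=\max_i\,\big(F_i(u)-F_i(\bar u)\big).$$
A point $\bar u\in M$ is a *local weak efficient solution* iff $\varphi\ge0$ on $M$ near $\bar u$. We call a point $\bar u\in\operatorname{cl}M$ with this property a *generalized* local weak efficient solution.

A *gauge* is a convex $C^1$ function $\omega:\mathbb R\to\mathbb R_+$ that vanishes exactly on $(-\infty,0]$. It is nondecreasing and satisfies $\omega(a)\le a\,\omega'(a)$. Set
$$\rho(z):=\sqrt{1+\|z\|^2},\qquad w(x,t,z):=\frac{\tanh(t-f(x,z))}{\rho(z)},\qquad \Gamma(x,z):=\sum_s\big(g_s(x,z)^+\big)^2 .$$
For a gauge $\omega$ and $\sigma>0$, define
$$\psi(x,t,\sigma,z):=\omega\big(\sigma w(x,t,z)\big)-\Gamma(x,z),\qquad \Psi_\omega(x,t,\sigma):=\sup_{z\in\mathbb R^{n_2}}\psi(x,t,\sigma,z).$$
The function $\Psi_\omega$ is finite and lower semicontinuous. Hence the single level problem
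$$(P_\omega)\qquad \mathbb R^n_+\text{-}\min_u\ F(u)\quad\text{subject to}\quad G(u)\le0,\quad g(u)\le0,\quad\Psi_\omega(x,f(u),1)\le0$$
has a closed feasible set $E_\omega$. The next two lemmas relate these problems to $(P)$.

**Lemma 3.1** *If $\sigma>0$ and $\Psi_\omega(x,t,\sigma)\le0$, then $t\le V(x)$. In particular, $E_\omega\subset M$.*

*Proof* A point $z\in Y(x)$ with $f(x,z)<t$ would give $\Gamma(x,z)=0$ and $w(x,t,z)>0$, hence $\psi(x,t,\sigma,z)>0$. □

**Lemma 3.2** *Let $K\subset M$ be compact and let $\delta>0$. There is a gauge $\omega$ with $K\subset E_\omega$ and $\omega(a)\le\delta^2a^2$ for all $a$.*

*Proof* For $a>0$, the set
$$A_a:=\{(u,z)\in K\times\mathbb R^{n_2}: w(x,f(u),z)\ge a\}$$
is compact, since $\rho(z)\le1/a$ on it. On $A_a$ we have $f(x,z)<f(u)\le V(x)$, so $\Gamma(x,z)>0$. With $\inf\emptyset=+\infty$, the function
$$c(a):=\min\Big\{\delta^2,\ \inf_{A_a}\Gamma\Big\}$$
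is therefore positive and nondecreasing.

Put $\omega(a):=\int_0^a(a-b)\,c(b)\,db$ for $a>0$, and $\omega(a):=0$ otherwise. This is a gauge, and $\omega(a)\le a^2c(a)\le\delta^2a^2$ for $a>0$.

Let $u\in K$, $z\in\mathbb R^{n_2}$ and $a:=w(x,f(u),z)$. If $a\le0$, then $\omega(a)=0\le\Gamma(x,z)$. Otherwise $a<1$ and $(u,z)\in A_a$, so $\omega(a)\le c(a)\le\Gamma(x,z)$. Thus $u\in E_\omega$. □

**Remark 3.1** A point $\bar u\in M$ is a local weak efficient solution of $(P)$ iff it is one of every $(P_\omega)$ for which it is feasible. One implication is Lemma 3.1. For the other, apply Lemma 3.2 to the compact set formed by $\bar u$ and a sequence in $M\cap\{\varphi<0\}$ converging to $\bar u$.

The next lemma explains the variable $\sigma$: the derivative in $\sigma$ bounds all the residuals of the lower level.

**Lemma 3.3** *For each $\eta>0$, the function $\max\{\Psi_\omega,\eta\}$ is locally Lipschitz on $\{0<\sigma<2\}$. Suppose that $0<\sigma<2$, $\Psi_\omega(x,t,\sigma)>0$ and $(x^*,t^*,\sigma^*)\in\partial\Psi_\omega(x,t,\sigma)$. Then there are finitely many points $z_k$, numbers $r_k,\gamma_{ks}\ge0$ and vectors*
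$$(\xi_k,\zeta_k)\in r_k\,\partial f(x,z_k)+\sum_s\gamma_{ks}\,\partial g_s(x,z_k)\tag{1}$$
*such that $x^*=-\sum_k\xi_k$ and $t^*=\sum_kr_k$. With $d_k:=t-f(x,z_k)$, they satisfy*
$$d_k>0,\qquad \Gamma(x,z_k)\le\omega(\sigma\min\{1,d_k\}),\qquad \gamma_{ks}>0\Rightarrow g_s(x,z_k)>0,\tag{2}$$
$$\sum_k\Big(r_kd_k+\sum_s\gamma_{ks}\,g_s(x,z_k)+(1+\|z_k\|)\|\zeta_k\|\Big)\le5\sigma\sigma^*.\tag{3}$$

*Proof* Choose $R>0$ with $\omega(2/\rho(z))<\eta$ for $\|z\|\ge R$. For such $z$ we have $\psi<\eta$, whatever $x$, $t$ and $\sigma\in(0,2)$ are. Hence
$$\max\{\Psi_\omega,\eta\}=\max\{-L,\eta\},\qquad L:=\min_{\|z\|\le R}(-\psi).$$
This proves the first assertion.

Now take $0<\eta<\Psi_\omega(x,t,\sigma)$. Then $\Psi_\omega=-L$ near $(x,t,\sigma)$, and all maximizers of $\psi(x,t,\sigma,\cdot)$ satisfy $\|z\|<R$. By Proposition 2.2 and the inclusion $\partial(-L)\subset-\operatorname{conv}\partial L$, there are maximizers $z_k$ and convex weights $\alpha_k$ with
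$$(x^*,t^*,\sigma^*)=-\sum_k\alpha_kb_k^*,\qquad (b_k^*,0)\in\partial(-\psi)(x,t,\sigma,z_k).$$
Put $w_k:=w(x,t,z_k)$ and $c_k:=\alpha_k\sigma\,\omega'(\sigma w_k)\ge0$, and define
$$r_k:=c_k\frac{\tanh'(d_k)}{\rho(z_k)},\qquad \gamma_{ks}:=2\alpha_k\,g_s(x,z_k)^+,\qquad \zeta_k:=-c_kw_k\frac{\nabla\rho(z_k)}{\rho(z_k)}.$$
The function $-\psi$ is a $C^1$ function of $(t,\sigma,z)$ and of the values $f(x,z)$, $g_s(x,z)$, and it is nondecreasing in these values. Proposition 2.1 and the sum rule therefore give
$$\alpha_kb_k^*=(\xi_k,\,-r_k,\,-c_kw_k/\sigma)$$
with $\xi_k$ satisfying (1). This yields the formulas for $x^*$ and $t^*$, and $\sigma\sigma^*=\sum_kc_kw_k$.

Since $\psi>0$ at $z_k$, we have $\omega(\sigma w_k)>\Gamma(x,z_k)\ge0$. Thus $d_k>0$ and $0<w_k\le\min\{1,d_k\}$, which gives (2).

Finally, $d\tanh'(d)\le\tanh d$ for $d\ge0$, so $r_kd_k\le c_kw_k$. By convexity of $\omega$,
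$$\sum_s\gamma_{ks}\,g_s(x,z_k)=2\alpha_k\Gamma(x,z_k)\le2\alpha_k\,\omega(\sigma w_k)\le2c_kw_k .$$
Since $\|\nabla\rho\|\le1$ and $1+\|z\|\le2\rho(z)$, we also have $(1+\|z_k\|)\|\zeta_k\|\le2c_kw_k$. Adding these estimates gives (3). □

We now define the multipliers. They involve only the data, and neither $V$ nor the gauge.

**Definition 3.1** A *multiplier system* consists of a point $u=(x,y)$, points $z_1,\dots,z_m\in\mathbb R^{n_2}$ with $0\le m\le n_1+1$, nonnegative multipliers $\mu_j,\beta_s,r_k,\gamma_{ks}$, vectors $(\xi_k,\zeta_k)$ satisfying (1), and a *value*
$$v\in\sum_j\mu_j\,\partial G_j(u)+\sum_s\beta_s\,\partial g_s(u)+\Big(\sum_kr_k\Big)\partial f(u)-\sum_k(\xi_k,0).\tag{4}$$
Put $\tau_k:=f(x,y)-f(x,z_k)$ and
$$e_k:=r_k\tau_k+\sum_s\gamma_{ks}\,g_s(x,z_k)+(1+\|z_k\|)\|\zeta_k\|.$$
For $\varepsilon>0$, the system is an *$\varepsilon$-system at $\bar u$* iff

- (a) $\|u-\bar u\|\le\varepsilon$, $\ \tau_k>0$, and $g_s(x,z_k)\le\varepsilon\min\{1,\tau_k\}$ for all $k,s$;
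- (b) $\mu_j$, $\beta_s$, $\gamma_{ks}$ are positive only if $G_j(u)$, $g_s(u)$, $g_s(x,z_k)$, respectively, are positive;
- (c) $\sum_j\mu_jG_j(u)+\sum_s\beta_sg_s(u)+\sum_ke_k\le\varepsilon$.

We denote by $\mathcal N(\bar u)$ the set of limits of values of $\varepsilon$-systems at $\bar u$ along sequences $\varepsilon\downarrow0$.

By (a) and (b), every term in (c) is nonnegative. The set $\mathcal N(\bar u)$ is a cone, and the map $\mathcal N$ has closed graph. If $\bar u\in M$, every cluster point of the $z_k$ as $\varepsilon\downarrow0$ lies in $S(\bar x)$.

The sign conditions (b) are modeled on the enhanced Fritz John conditions [23], and the products in (c) on [13]. The weight $1+\|z_k\|$ is the one used for asymptotic critical values [24].

Following [5], we say that $(P)$ is *partially calm* at $\bar u$ with modulus $\kappa\ge0$ iff $\varphi(u)+\kappa h^+\ge0$ for all $(u,h)$ near $(\bar u,0)$ with $G(u)\le0$, $g(u)\le0$ and $f(u)-h\le V(x)$. Our main result uses this property only for an additional bound.

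**Theorem 3.1** *Let $\bar u$ be a local weak efficient solution of $(P)$, possibly a generalized one. Then there is $\lambda\in\Lambda$ such that*
$$0\in\partial\langle\lambda,F\rangle(\bar u)+\mathcal N(\bar u).\tag{5}$$
*If $(P)$ is also partially calm at $\bar u$ with modulus $\kappa$, then (5) can be realized by $\varepsilon$-systems with $\sum_kr_k\le\kappa+\varepsilon$.*

*Proof* We treat both assertions together by means of a slack $h$. For the first, $h$ is fixed at $0$ and $\kappa:=0$. For the second, $h$ is a real variable. In both cases, for all small $\delta\in(0,\frac12)$,
$$\varphi(u)+\kappa h^+\ge0\quad\text{if }\ \|u-\bar u\|\le2\delta,\ |h|\le\delta,\ G(u)\le0,\ g(u)\le0,\ f(u)-h\le V(x).\tag{6}$$
Fix such a $\delta$. Choose $\hat u\in M$ with $\|\hat u-\bar u\|\le\delta$ and $\varphi(\hat u)<\delta^2$. Let $\omega$ be the gauge given by Lemma 3.2 for $K=\{\hat u\}$.

*Step 1: penalization.* For $\nu\in\mathbb N$, put
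$$D:=\|u-\hat u\|^2+h^2+(\sigma-1)^2,$$
$$\Pi_\nu:=\sum_j\big(G_j(u)^+\big)^2+\sum_s\big(g_s(u)^+\big)^2+\Big(\big(\Psi_\omega(x,f(u)-h,\sigma)-\tfrac1\nu\big)^+\Big)^2 .$$
By Lemma 3.3, the function
$$\Phi_\nu:=\varphi(u)+\kappa h^++D+\nu\Pi_\nu$$
is locally Lipschitz near the compact ball $\{D\le\delta^2\}$. Let $(u_\nu,h_\nu,\sigma_\nu)$ minimize it on this ball. Since $\hat u\in E_\omega$, the minimum is at most $\Phi_\nu(\hat u,0,1)=\varphi(\hat u)$. Hence $\Pi_\nu\to0$ along the minimizers.

Pass to a subsequence converging to $(u^\circ,h^\circ,\sigma^\circ)$, where $\sigma^\circ>0$. Then $G(u^\circ)\le0$ and $g(u^\circ)\le0$. Lower semicontinuity gives $\Psi_\omega(x^\circ,f(u^\circ)-h^\circ,\sigma^\circ)\le0$. By Lemma 3.1 and (6), $\varphi(u^\circ)+\kappa(h^\circ)^+\ge0$. For large $\nu$ in the subsequence, the minimizer therefore satisfies
$$D+\nu\Pi_\nu\le\varphi(\hat u)-\varphi(u_\nu)-\kappa h_\nu^+<\delta^2.\tag{7}$$
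Fix such a $\nu$ and write $(u,h,\sigma)$ for the minimizer. It is interior to the ball.

*Step 2: stationarity.* Put $t:=f(u)-h$ and
$$\mu_j:=2\nu G_j(u)^+,\qquad\beta_s:=2\nu g_s(u)^+,\qquad\theta:=2\nu\big(\Psi_\omega(x,t,\sigma)-\tfrac1\nu\big)^+ .$$
We apply the sum and chain rules to $0\in\partial\Phi_\nu$. If $\theta>0$, the last penalty contributes $\theta$ times a subgradient $(x^*,t^*,\sigma^*)$ of $\Psi_\omega$, composed with the map $(u,h,\sigma)\mapsto(x,f(u)-h,\sigma)$. Represent this subgradient by Lemma 3.3, and multiply all $r_k,\gamma_{ks},\xi_k,\zeta_k$ by $\theta$. If $\theta=0$, take no points $z_k$ and put $\sigma^*:=0$.

Since $\sum_kr_k\ge0$, we obtain $a\in\partial\varphi(u)$ and a vector $v$ of the form (4) with
$$a+v+2(u-\hat u)=0,\qquad \theta\sigma^*=2(1-\sigma).\tag{8}$$
If $h$ is a variable, we also obtain $\sum_kr_k=\kappa'+2h$, where $\kappa'\in[0,\kappa]$, and $\kappa'=0$ if $h<0$. This excludes $h<0$ and gives $\sum_kr_k\le\kappa+2\delta$. In both cases,
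$$h\ge0,\qquad h\sum_kr_k\le(\kappa+1)\delta .$$

*Step 3: the residuals.* We have $\sigma^*\ge0$ by (3), so $\sigma\le1$ by (8). Moreover, $\tau_k=d_k+h\ge d_k>0$. From (2) and the quadratic bound on $\omega$, we get $g_s(x,z_k)\le\delta\min\{1,\tau_k\}$. Condition (b) holds by construction. By (3) and (8),
$$\sum_ke_k\le5\sigma\theta\sigma^*+h\sum_kr_k\le10\delta+(\kappa+1)\delta .$$
By (7),
$$\sum_j\mu_jG_j(u)+\sum_s\beta_sg_s(u)\le2\delta^2\le\delta .$$
Since $\|u-\bar u\|\le2\delta$, conditions (a)–(c) hold with $\varepsilon:=(\kappa+12)\delta$.

*Step 4: the number of points.* Consider the linear program
$$\min_{\alpha\ge0}\ \sum_k\alpha_ke_k\quad\text{subject to}\quad\sum_k\alpha_k(\xi_k,r_k)=\sum_k(\xi_k,r_k).$$
The point $\alpha=(1,\dots,1)$ is feasible, and the objective is nonnegative. So there is a basic optimal solution, and it has at most $n_1+1$ positive entries. Multiply $r_k,\gamma_{ks},\xi_k,\zeta_k$ by $\alpha_k$, and discard the indices with $\alpha_k=0$. This preserves $v$, $\sum_kr_k$ and (a)–(c). Thus $v$ is the value of an $\varepsilon$-system.

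*Step 5: the limit.* By (8), $\|a+v\|\le2\delta$. Let $\delta\downarrow0$. Along a subsequence, $a\to\bar a\in\partial\varphi(\bar u)$, and then $-\bar a\in\mathcal N(\bar u)$. Proposition 2.1 gives $\lambda\in\Lambda$ with $\bar a\in\partial\langle\lambda,F\rangle(\bar u)$. □

The quadratic penalty argument goes back to McShane [25]. Adjoining a scaling variable to gain an additional identity is a device from critical point theory; see Jeanjean [26].

**Remark 3.2** For every $u\in\operatorname{cl}M$,
$$N_{\operatorname{cl}M}(u)\subset\mathcal N(u).\tag{9}$$
Indeed, each Fréchet normal at $u$ equals $-\nabla F(u)$ for a scalar $C^1$ function $F$ that is minimized over $\operatorname{cl}M$ at $u$ [18, Theorem 6.11]. Apply Theorem 3.1 and use the closed graph of $\mathcal N$.

**Remark 3.3** Theorem 3.1 also covers a follower who chooses Pareto efficient points of locally Lipschitz objectives $f_1,\dots,f_l$. Introduce leader variables $t_i$ with the upper level constraints $t_i=f_i(x,y)$. Efficiency of $y$ then means that $y$ minimizes $\sum_if_i(x,\cdot)$ over $\{z\in Y(x):f_i(x,z)\le t_i\ \forall i\}$. This set has no Slater point when $y$ is efficient, but the theorem does not require one.

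We next remove the limit from (5).

**Definition 3.2** A multiplier system is *exact at* $\bar u\in M$ iff $u=\bar u$ and, for all $j,s,k$,
$$z_k\in S(\bar x),\qquad\zeta_k=0,\qquad\mu_jG_j(\bar u)=\beta_sg_s(\bar u)=\gamma_{ks}g_s(\bar x,z_k)=0 .$$
Let $\mathcal N_0(\bar u)$ be the set of values of exact systems. We say that *condition* (MF) holds at $\bar u$ iff there is $\varepsilon_0>0$ such that $\|v\|\ge\varepsilon_0$ for every $\varepsilon_0$-system whose multipliers sum to $1$.

**Theorem 3.2** *Let $\bar u\in M$ be a local weak efficient solution of $(P)$. Assume one of the following.*

1. *The functions $f,g_s,G_j$ are piecewise affine, with finitely many polyhedral pieces.*
2. *The map $Y$ is uniformly bounded around $\bar x$, and* (MF) *holds at $\bar u$.*
3. *The map $Y$ is uniformly bounded around $\bar x$, $(P)$ is partially calm at $\bar u$, and every exact system with $v=0$ and all $r_k=0$ has $\mu=0$, $\beta=0$, $\gamma=0$.*

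*Then there is $\lambda\in\Lambda$ such that*
$$0\in\partial\langle\lambda,F\rangle(\bar u)+\mathcal N_0(\bar u).\tag{10}$$

*Proof* *Case 1.* Choose a finite arrangement of hyperplanes such that $f,g_s,G_j$ are affine on each of its relatively open cells. Near two points of one cell, each of these functions is the same up to a translation and an additive constant. Its subdifferential is therefore constant on the cell. It is also a finite union of polytopes, namely the Fréchet subdifferentials on the cells whose closures contain the given one.

Take a sequence of $\varepsilon$-systems whose values tend to a vector $\bar v$ realizing (5). After passing to a subsequence, we may assume that the following do not change: the number $m$, the supports of $\mu,\beta,\gamma$, the cell containing $u$, the cells $C_k$ containing $(x,z_k)$, and the polytopes from which the subgradients are taken.

Fix $k$ and consider the conditions
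$$(\bar x,z)\in\operatorname{cl}C_k,\quad g(\bar x,z)\le0,\quad g_s(\bar x,z)\ge0\ \ (s\in\operatorname{supp}\gamma_k),\quad f(\bar x,z)\le f(\bar u).$$
With $f$ and $g$ replaced by their affine expressions on $C_k$, this is a finite system of linear inequalities in $z$. By (a) and (b), the points $z_k$ satisfy it up to an error tending to zero. The right-hand sides for which such a system is solvable form a closed set. Hence it has a solution $\bar z_k$, even if the $z_k$ are unbounded.

Then $\bar z_k\in S(\bar x)$, and $g_s(\bar x,\bar z_k)=0$ on $\operatorname{supp}\gamma_k$. By (b), the constraints in the supports of $\mu$ and $\beta$ are active at $\bar u$. Since subdifferentials have closed graphs, the chosen polytopes lie in the corresponding subdifferentials at $\bar u$ and $(\bar x,\bar z_k)$.

Consider all vectors $(v,\zeta_1,\dots,\zeta_m)$ given by (1) and (4) with subgradients in these polytopes and multipliers vanishing off these supports. They form a linear image of a polyhedral cone, hence a closed set. This set contains $(\bar v,0,\dots,0)$, so $\bar v\in\mathcal N_0(\bar u)$.

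*Cases 2 and 3.* Suppose that $\|z\|\le R$ on $Y(x)$ for all $x$ near $\bar x$. Add the lower level constraint $\|y\|-R-1\le0$, which does not change $Y$ near $\bar x$. Apply Theorem 3.1 to the new problem, using its second assertion in Case 3.

By (a), the points $z_k$ are now bounded. Along a subsequence, $m$ is constant and $z_k\to\bar z_k\in S(\bar x)$. The new constraint is then eventually inactive at $u$ and at all $(x,z_k)$, so its multipliers vanish by (b). We thus have $\varepsilon$-systems for the original problem.

Let $T$ be the sum of all multipliers. If $T\ge1$, dividing the multipliers and the vectors $v,\xi_k,\zeta_k$ by $T$ gives another $\varepsilon$-system. In Case 2, it follows that $T\le\max\{1,\|v\|/\varepsilon_0\}$ for $\varepsilon\le\varepsilon_0$. In Case 3, suppose that $T\to\infty$ along a subsequence. A limit of the divided systems is then exact, with $v=0$, all $r_k=0$ and multiplier sum $1$. This is excluded.

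So $T$ is bounded in both cases. A subsequence of the systems converges to an exact system, which gives (10). □

**Remark 3.4** The last condition in Case 3 follows from the upper and lower level regularity used in [6]. For uniformly bounded $Y$, we thus recover the classical rule under partial calmness. Case 3 also allows lower level regularity to fail at points of $S(\bar x)$ other than $\bar y$.

To compare with [1], recall that the reformulation used there has the constraints $G\le0$, $g\le0$ and $\Psi\le0$, where
$$\Psi(x,y)=\max_{z\in\Theta}\min\{f(x,y)-f(x,z),\,-\Delta(g(x,z))\}.$$
Here $\Delta$ is the signed distance to $-\mathbb R^q_+$, and $\Theta$ is a compact set containing $Y(x)$ for all $x$ near $\bar x$. Let $C(\bar u)$ be the closed convex cone generated by the Clarke subgradients of the active constraints. The Abadie condition asks that the polar of $C(\bar u)$ lie in the contingent cone to the feasible set of this reformulation. Under that condition, [1, Theorem 3.1] asserts that
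$$0\in\operatorname{conv}\partial\langle\lambda,F\rangle(\bar u)+C(\bar u)\quad\text{for some }\lambda\in\Lambda.\tag{11}$$

**Example 3.1** Let $n=n_1=n_2=p=q=1$, $G\equiv-1$ and $\bar u=(0,0)$.

(a) *The reformulation in [1] need not be exact.* Let $F=y-x$, $f=|y-x|$ and $g=(|y|-1)^+$. Near $\bar u$ we have $M=\{y=x\}$, so $\bar u$ is a local solution. However, $g$ and $\Psi$ vanish near $\bar u$. The Abadie condition holds and $C(\bar u)=\{0\}$, so (11) is false. The gap is in [1, Lemma 3.2]: $\Psi$ does not detect a better point $z$ with $\Delta(g(x,z))=0$.

Rule (10) holds with $m=1$, $z_1=0$ and $r_1=1$. Condition (MF) also holds. Indeed, for small $\varepsilon$ only the $r_k$ can be nonzero, and $\tau_k>0$ forces $y\ne x$. The second component of $v$ is then $\pm\sum_kr_k$.

(b) *The base points must move.* Let $F=y-x$, $f=(y-x)^2$ and $g=y^2-1$. Again $\bar u$ is a local solution. Here $\Psi=f$ near $\bar u$ and $C(\bar u)=\mathcal N_0(\bar u)=\{0\}$, so (10) and (11) both fail. For small $\varepsilon$, every $\varepsilon$-system has $\mu=\beta=\gamma=0$ and $\xi_k=-\zeta_k$. Together with (9), this gives $\mathcal N(\bar u)=\mathbb R(1,-1)$, the normal line to $M$.

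(c) *The points $z_k$ may have to escape to infinity.* Let $F=x$, $f=y^2+xy^3$ and $g\equiv-1$. Then $M=\{\bar u\}$. Rule (5) is realized by $u=(-2/z,0)$, $z_1=z\to+\infty$ and $r_1=z^{-3}$, for which $v=(-1,0)$ and $e_1=O(1/z)$.

Bounded points $z_k$ would tend to $0$. Since $|\partial_xf|\le|\partial_yf|$ near $\bar u$, we would then have $|v_1|\le|v_2|+\varepsilon$, which prevents $v\to(-1,0)$.

(d) *The feasible set need not be closed.* Let $F=-x$, $f=y$ and $g=y(y-1)((y+1)^2-x)$. Then $V(x)=0$ for $x<0$, while $V(0)=-1$. Near $\bar u$ we have $M=\{x<0,\ y=0\}$, so $\bar u$ is a generalized solution. Rule (5) is realized by $u=(x,0)$ with $x\uparrow0$, $z_1=-1$, $r_1=0$ and $\gamma_{11}=\frac12$.

It remains to show that $\mathcal N$ is not too large. We do this for semialgebraic data, with the help of two lemmas. The argument is in the spirit of the projection formula [20] and of Schechtman's theorem on limits of gradients [27]. The first lemma is a standard type of statement in semialgebraic geometry, and we include its proof.

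**Lemma 3.4** *Let $h:I\times(0,1)\to\mathbb R$ be semialgebraic. For all but finitely many $t$, the derivative $\dot h:=\partial h/\partial t$ exists at $(t,\varepsilon)$ for small $\varepsilon$, and the following hold as $\varepsilon\downarrow0$.*

1. *If $h(\cdot,\varepsilon)$ converges pointwise to a finite function $h_0$, then $\dot h(t,\varepsilon)\to h_0'(t)$.*
2. $\dot h(t,\varepsilon)=O(|h(t,\varepsilon)|)$.

*Proof* By cell decomposition, a planar semialgebraic set containing a segment $\{t\}\times(0,\eta_t)$ for infinitely many $t$ contains an open rectangle $J\times(0,\eta)$. Consequently, a semialgebraic set with empty interior is disjoint from some such segment for all but finitely many $t$. This applies to the set of points near which $h$ is not $C^1$.

For part 1, we may subtract $h_0$ and assume $h_0=0$. By the monotonicity theorem, $|\dot h(t,\varepsilon)|$ has a limit in $[0,\infty]$. Suppose that this limit is positive for infinitely many $t$, hence on an interval. Then it exceeds some $c>0$ for infinitely many $t$. So $h$ is $C^1$ with $|\dot h|>c$ on a rectangle $J\times(0,\eta)$. This gives $|h(t,\varepsilon)-h(t',\varepsilon)|\ge c|t-t'|$ for $t,t'\in J$, contradicting $h\to0$.

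For part 2, split $I$ into finitely many points and intervals on which the alternative and the exponent in Proposition 2.4 do not change. In the first alternative, use that $\{h=0,\ \dot h\ne0\}$ has empty interior. In the second, apply part 1 to $\varepsilon^{-a}h$. □

**Lemma 3.5** *Let $f,g_s,G_j$ be semialgebraic. Let $u_0,v_0$ be semialgebraic curves on $I$ with $v_0(t)\in\mathcal N(u_0(t))$. Then $\langle v_0(t),u_0'(t)\rangle=0$ for all but finitely many $t$.*

*Proof* For each $(t,\varepsilon)\in I\times(0,1)$, choose an $\varepsilon$-system at $u_0(t)$ with $\|v-v_0(t)\|\le\varepsilon$. By semialgebraic choice, all its entries, including the subgradients, can be taken semialgebraic in $(t,\varepsilon)$. Where $m<n_1+1$, add points $z_k=0$ with zero multipliers. They contribute nothing below.

Apply Proposition 2.3 to the data along the curves $t\mapsto u$ and $t\mapsto(x,z_k)$. The set of $(t,\varepsilon)$ at which one of these chain rules fails is finite for each $\varepsilon$, so it has empty interior. As in the previous proof, for all but finitely many $t$ the chain rules hold for all small $\varepsilon$.

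A dot denotes differentiation in $t$ of the composed functions, and we write $g_{ks}:=g_s(x,z_k)$. By (1),
$$\langle\xi_k,\dot x\rangle=r_k\frac{\partial}{\partial t}f(x,z_k)+\sum_s\gamma_{ks}\dot g_{ks}-\langle\zeta_k,\dot z_k\rangle .$$
Inserting this in (4) gives
$$\langle v,\dot u\rangle=\sum_j\mu_j\dot G_j+\sum_s\beta_s\dot g_s+\sum_k\Big(r_k\dot\tau_k-\sum_s\gamma_{ks}\dot g_{ks}+\langle\zeta_k,\dot z_k\rangle\Big).$$
Apply Lemma 3.4(2) to $G_j(u)$, $g_s(u)$, $\tau_k$, $g_{ks}$ and the coordinates of $z_k$. For all but finitely many $t$, and for small $\varepsilon$, the number $|\langle v,\dot u\rangle|$ is at most a constant depending on $t$ times the left-hand side of (c). Hence $\langle v,\dot u\rangle\to0$. Finally, $v\to v_0(t)$, and Lemma 3.4(1) gives $\dot u\to u_0'(t)$ for all but finitely many $t$. □

**Theorem 3.3** *Let $f,g_s,G_j$ be locally Lipschitz and semialgebraic. Then $\operatorname{cl}M$ has a finite partition into semialgebraic $C^1$ manifolds $X$ such that*
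$$N_{\operatorname{cl}M}(u)\subset\mathcal N(u)\subset(T_uX)^\perp\qquad\forall u\in X,$$
*where $T_uX$ is the tangent space. Moreover, these three sets coincide on a set $M_0\subset M$ that is open and dense in $\operatorname{cl}M$.*

*Proof* The first inclusion is (9). The set $M$ and the graph of $\mathcal N$ are semialgebraic by the Tarski–Seidenberg theorem.

We show by induction on the dimension that every semialgebraic set has a finite partition into semialgebraic $C^1$ manifolds satisfying the second inclusion. This is clear in dimension zero. By cell decomposition, it suffices to treat a $C^1$ cell $X$ of dimension $d\ge1$. Let
$$B:=\{u\in X:\mathcal N(u)\not\subset(T_uX)^\perp\}.$$
Suppose that $\dim B=d$. On a nonempty open subset of $X$, there is then a continuous semialgebraic selection $v(u)\in\mathcal N(u)\setminus(T_uX)^\perp$. This subset contains a semialgebraic $C^1$ curve $u_0$ with $\langle v(u_0(t)),u_0'(t)\rangle\ne0$ at one $t$, and hence on an interval. That contradicts Lemma 3.5.

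So $\dim B<d$. We keep the manifold $X\setminus\operatorname{cl}B$ and apply the induction hypothesis to $X\cap\operatorname{cl}B$.

Now partition $M$ and $\operatorname{cl}M\setminus M$ in this way. Let $M_0$ be the union of the interiors of the pieces relative to $\operatorname{cl}M$. The pieces are locally closed and finite in number, so $M_0$ is open and dense. Since $M$ is dense, $M_0\subset M$. Near a point $u\in M_0$, the set $\operatorname{cl}M$ coincides with the piece $X$ containing $u$. Thus $N_{\operatorname{cl}M}(u)=(T_uX)^\perp$. □

**Remark 3.5** Let $\bar u\in M_0$. Each element of $\mathcal N(\bar u)$ is then $-\nabla F(\bar u)$ for a scalar $C^1$ objective for which $\bar u$ is a local solution. Hence any set that can replace $\mathcal N(\bar u)$ in (5) for all objectives must contain it.

If the Abadie condition of [1] is imposed with the contingent cone to the true feasible set $M$, then taking polars gives $\mathcal N(\bar u)\subset C(\bar u)$. So (5) implies (11) at such a point. We do not claim this implication, or the minimality of $\mathcal N$, outside $M_0$. There, (5) still forces stationarity of $F$ along the piece containing $\bar u$.

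## 4 Conclusions

The feasible set of a bilevel problem with locally Lipschitz data need not be closed, but each of its compact subsets lies in the closed feasible set of a single level problem $(P_\omega)$. Penalizing these problems gives an asymptotic multiplier rule with a nonzero objective multiplier at every local weak efficient solution. No constraint qualification, calmness or boundedness is required at either level. The limit can be removed for piecewise affine constraints and lower level objective, and under the two other sets of assumptions in Theorem 3.2. When these functions are semialgebraic, the cone in the rule is the smallest possible on a dense, relatively open set of feasible points.
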